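# The Reachable Set of the Regularized Fenchel Dual Gradient Method over Large Time-varying Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—On every time-varying network, the regularized Fenchel dual gradient method (RFDGM) of Wu, Sou, and Lu preserves dual feasibility and never increases the regularized dual function. We ask whether anything else restricts where its iterates can go. We consider dimension $d\ge2$ and networks with many copies of each node, and assume that the local curvatures are irreducible on a connected open set containing the initial and target messages. We show that a dual feasible target is then reachable if and only if its dual value does not exceed the initial one. Specifically, a suitable sequence of rings brings all but a bounded number of nodes within $\epsilon$ of the target, in a number of iterations independent of the network size. Three generic unconstrained quadratic nodes make the irreducibility condition hold everywhere, even if all other nodes are nonsmooth and constrained. For unconstrained quadratic problems with a non-optimal start, the condition is also necessary. When it holds for such a problem, the worst-case norm of a node's iterate with $N$ copies is $N^{1/2-o(1)}$.**

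***Index Terms*—distributed optimization, Fenchel duality, time-varying networks, reachability, Lyapunov functions.**

## I. Introduction

Dual methods suit large networks whose links change unpredictably. Neighbors trade parts of their dual variables, so the sum of these variables is conserved and the dual function decreases whichever links are present. This principle underlies weighted gradient methods for resource allocation [4], [5], pairwise equalizing [6], and the Fenchel dual gradient method (FDGM) [2] and its Anderson acceleration [3]. Wu, Sou, and Lu [1] extended it to nonsmooth convex objectives with nonidentical constraints by regularizing both the primal and the dual problem. Their method, RFDGM, solves the regularized dual problem at a linear rate on every $B$-connected network.

These results describe the limit of the iterates, but say little about their path. The analyses in [1]–[3] confine the iterates only to the initial sublevel set of the dual function, whose size enters the rates in [2], [3]. For plain averaging, this would be a crude estimate. There, the states stay in their initial convex hull [7], and every sum of a convex function of the states decreases [8]. The scalar states attainable by averaging have been studied in [9], and in a continuum limit in [10]. To our knowledge, the corresponding question has not been posed for nodes with different objective functions in several variables.

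We therefore ask: *which points of the sublevel set can a time-varying network make RFDGM visit?* We study networks with $N$ copies of each node, and assume that $d\ge2$ and that the local curvatures satisfy a coupling condition on a connected open set $\Omega$ of messages. The results are the following:

1) On states with messages in $\Omega$, the regularized dual function is the *only* continuous additive Lyapunov function of RFDGM, up to scaling and conserved quantities.
2) Between dual feasible points with messages in $\Omega$, every transition that does not increase the dual value can be approximated as $N\to\infty$. It suffices to use rings with unit weights, so the network is connected at every iteration.
3) The reachable set is the whole sublevel set for every start if the problem contains three generic unconstrained quadratic nodes. The same holds for all starts near the optimum if the coupling condition holds at the optimal message alone.
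4) For unconstrained quadratic problems with a non-optimal start, the coupling condition is necessary as well as sufficient. Under it, the worst-case norm of a single node's iterate, over schedules that may include disconnected graphs, is $N^{1/2-o(1)}$.

Several ideas in the proofs come from other fields. Entropy as the sole obstruction to a change of state is the theme of [11]. The use of the Hahn–Banach theorem to produce such obstructions, and of many copies to remove a catalyst, follows [12], [13]. The symmetry condition behind our first result is that for entropies of conservation laws [14], and our tangent cone argument adapts the eigenvector condition for invariant regions in [15].

Section II states the question, and Section III develops the schedules. Section IV determines the reachable set, Section V verifies the coupling condition on examples, and Section VI concludes. The longer proofs are in the Appendix.

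### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the all-one vector, and $\delta_a$ for the unit mass at $a$. A *ring* is a cycle through all the nodes of a network. The tangent cone of a closed set $Z$ at $z\in Z$ consists of the limits of $(z_m-z)/t_m$ with $z_m\in Z$ and $t_m\downarrow0$. For convex $Z$, it is the closed cone generated by $Z-z$.

### Preliminaries

A family of symmetric positive definite matrices $C_i\in\mathbb R^{d\times d}$ is *reducible* if some subspace $V$ with $\{0\}\ne V\ne\mathbb R^d$ has the same image $C_iV$ for all $i$. Otherwise it is *irreducible*.

**Lemma 1.** *A nonempty family $(C_i)$ is irreducible if and only if the only matrices $M$ for which every $C_iM$ is symmetric are the multiples of $I$.*

*Proof.* Such an $M$ is self-adjoint for each inner product $\langle\cdot,C_i\cdot\rangle$, so it has a real eigenvalue $\lambda$. Since $M^T=C_iMC_i^{-1}$, the eigenspace $V$ of $\lambda$ satisfies $C_iV=\operatorname{Null}(M^T-\lambda I)$ for all $i$. Irreducibility forces $V=\mathbb R^d$.

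Conversely, suppose $C_iV=W$ for all $i$, with $V$ proper and nonzero. Then $W^\perp$ is the orthogonal complement of $V$ in each of these inner products. The projection $P$ onto $V$ along $W^\perp$ is not a multiple of $I$, and every $C_iP$ is symmetric. □

We also use two standard facts. The gradient of a finite convex function on an open convex set is locally of bounded variation (BV), that is, its distributional derivatives are Radon measures [16, Sec. 6.3]. This property is preserved by bi-Lipschitz changes of variables [17, Thm. 3.16].

## II. Problem Formulation

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge2$, and consider

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ \sum_{i\in\mathcal V}f_i(x)\qquad\text{subject to }x\in\bigcap_{i\in\mathcal V}X_i. \tag{1}$$

**Assumption 1.** *Each $X_i$ is nonempty, closed, and convex. Each $f_i$ is continuous and convex on $X_i$, with convexity parameter $\theta_i\ge0$. The regularization parameters satisfy $\gamma_i\ge0$, $\gamma_i+\theta_i>0$, and $\kappa_i>0$.*

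The regularized Fenchel dual function of [1] is $D(\mathbf w)=\sum_iD_i(w_i)$, where

$$D_i(w)=\max_{x\in X_i}\Big\{\langle w,x\rangle-f_i(x)-\frac{\gamma_i}2\|x\|^2\Big\}+\frac{\kappa_i}2\|w\|^2 .$$

The maximizer $\tilde x_i(w)$ is the primal iterate, and $\nabla D_i(w)=\tilde x_i(w)+\kappa_iw$ is the *message* that a node sends to its neighbors. Each $D_i$ is strongly convex and $L_i$-smooth with $L_i=1/(\gamma_i+\theta_i)+\kappa_i$ [1, Sec. III-A]. Hence

$$T_i:=(\nabla D_i)^{-1}$$

is a strongly monotone, bi-Lipschitz gradient map of $\mathbb R^d$ onto itself.

Put $L=\max_iL_i$ and $S^\perp=\{\mathbf w\in\mathbb R^{nd}:\sum_iw_i=0\}$. Let $\mathbf w^\star$ minimize $D$ over $S^\perp$, with value $D^\star$. All the messages at $\mathbf w^\star$ equal a common vector $y^\star$.

### A. Reachability

The *$N$-fold network* contains $N$ copies of each $i\in\mathcal V$, and has the same solutions as (1). A node $p$ has a *type* $i(p)\in\mathcal V$ and starts at $w^0_{i(p)}$, for a given $\mathbf w^0\in S^\perp$. On an undirected graph with edge set $\mathcal E^k$ and weights $h^k_{pq}=h^k_{qp}>0$, RFDGM performs

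$$w_p^{k+1}=w_p^k-\alpha^k\sum_{q:\{p,q\}\in\mathcal E^k}h^k_{pq}(y_p^k-y_q^k),\qquad y_p^k=\nabla D_{i(p)}(w_p^k). \tag{2}$$

Fix $\bar c\in(0,2)$. A *schedule* is a finite sequence of weighted graphs and step-sizes $\alpha^k>0$ whose weighted Laplacians $H^k$ satisfy

$$\alpha^kH^k\preceq\bar c\,\operatorname{diag}\big(1/L_{i(p)}\big). \tag{3}$$

This is the step-size bound in [1, Thm. 1]. It holds for cycles with unit weights whenever $\alpha^k\le\bar c/(4L)$. Appending a fixed connected graph extends any schedule to a $B$-connected sequence.

Let $\Delta^k=\alpha^k\sum_{\{p,q\}\in\mathcal E^k}h^k_{pq}\|y^k_p-y^k_q\|^2$. Condition (3) gives

$$\sum_pL_{i(p)}\|w_p^{k+1}-w_p^k\|^2\le\bar c\,\Delta^k. \tag{4}$$

Thus (2) conserves $\sum_pw_p$ and lowers $\sum_pD_{i(p)}(w_p)$ by at least $(1-\bar c/2)\Delta^k$.

**Definition 1.** *A point $\mathbf u\in S^\perp$ is reachable from $\mathbf w^0$ if, for every $\epsilon>0$, there are an $N$ and a schedule after which $\|w_p-u_{i(p)}\|\le\epsilon$ for all but at most $\epsilon N$ nodes.*

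**Definition 2.** *Continuous functions $\psi_1,\dots,\psi_n:\mathbb R^d\to\mathbb R$ form an additive Lyapunov function if no step (2) satisfying (3) increases $\sum_p\psi_{i(p)}(w_p)$, for any $N$ and any state with $\sum_pw_p=0$.*

Suppose that such $\psi_i$ are bounded below, and add constants to make them nonnegative. If $\mathbf u$ is reachable, then for every $\epsilon\in(0,1)$,

$$\sum_i\psi_i(w_i^0)\ge(1-\epsilon)\sum_i\min_{\|w-u_i\|\le\epsilon}\psi_i(w).$$

Letting $\epsilon\to0$ yields

$$\sum_i\psi_i(u_i)\le\sum_i\psi_i(w_i^0). \tag{5}$$

In particular, every reachable point belongs to the sublevel set

$$\mathcal L(\mathbf w^0)=\{\mathbf u\in S^\perp:D(\mathbf u)\le D(\mathbf w^0)\}.$$

### B. Coupling

Let $\mathcal V(y)$ be the set of types $i$ for which $T_i$ is continuously differentiable near $y$. For $i\in\mathcal V(y)$, the Jacobian $C_i(y)$ of $T_i$ is symmetric positive definite. We call $y$ *coupled* if the family $(C_i(y))_{i\in\mathcal V(y)}$ is nonempty and irreducible. Informally, no linear change of variables splits the problem at $y$, to second order, into two independent problems.

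**Assumption 2.** *We have $d\ge2$, and $\Omega\subseteq\mathbb R^d$ is a nonempty connected open set of coupled points.*

Two positive definite matrices can be diagonalized simultaneously by congruence, so Assumption 2 implies $n\ge3$. It places no restriction at $y$ on the types outside $\mathcal V(y)$. We say that $\mathbf w$ *lies over $\Omega$* if $\nabla D_i(w_i)\in\Omega$ for all $i$.

## III. Schedule Development

We build schedules from one operation, which is to keep a group of nodes connected until their messages agree. We first idealize this operation by allowing fractions of nodes, and then return to actual networks.

### A. Mergers

A *population* $\rho$ is a finitely supported nonnegative measure on $\mathcal V\times\mathbb R^d$. An atom $(i,w)$ represents nodes of type $i$ with dual variable $w$. Let $m_i(\rho)$ be the mass of type $i$. For $\rho\ne0$, strong monotonicity gives a unique $y$ such that

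$$\sum_im_i(\rho)T_i(y)=\int w\,d\rho. \tag{6}$$

This $y$ depends continuously on the masses and on the right-hand side. Define

$$\operatorname{eq}(\rho)=\sum_im_i(\rho)\,\delta_{(i,T_i(y))}.$$

If $\rho$ has only one type, $\operatorname{eq}(\rho)$ places all its mass at the mean.

A *merger* replaces a population $\sigma$ by $\sigma-\rho+\operatorname{eq}(\rho)$, where $0\ne\rho\le\sigma$. We write $\sigma\to\sigma'$ if finitely many mergers lead from $\sigma$ to $\sigma'$. This relation is transitive, and it is preserved when both sides are scaled or two such relations are added.

Mergers conserve every $m_i$ and $\int w\,d\sigma$. They do not increase $\int D_i(w)\,d\sigma(i,w)$, because $D_i(w)\ge D_i(T_i(y))+\langle y,w-T_i(y)\rangle$. For $\mathbf w\in\mathbb R^{nd}$, we put $\mu_{\mathbf w}=\sum_i\delta_{(i,w_i)}$.

### B. Realization on Rings

An *equalization* applies (6) to a set of at least three nodes of an actual network, and assigns $T_{i(p)}(y)$ to each node $p$ of the set. It is a continuous map of the state. The next two lemmas use only Assumption 1.

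**Lemma 2.** *Suppose $\mu_{\mathbf w}\to\mu_{\mathbf u}$, and let $\epsilon>0$. For all large $N$, finitely many equalizations take $N$ copies of $\mathbf w$ to $N$ copies of a point $\mathbf u'$ with $\|\mathbf u'-\mathbf u\|<\epsilon$. The sequence ends by equalizing all the copies of each type.*

*Proof.* See Appendix A. □

**Lemma 3.** *Let $\alpha\in(0,\bar c/(4L)]$ and $\epsilon>0$. Suppose finitely many equalizations take the $N_0$-fold network from its initial state to $(\hat w_p)$.*

*(a) A schedule of some length $K$, with unit weights and step-size $\alpha$, gives $\|w_p^K-\hat w_p\|<\epsilon$ for all $p$.*

*(b) Suppose also that $n\ge3$ and $\hat w_p=\hat u_{i(p)}$ for all $p$. Then, for every $N$, some $K$ rings on the $N$-fold network, with the same weights and step-size, give $\|w^K_p-\hat u_{i(p)}\|<\epsilon$ for all but at most $2\cdot3^KnN_0$ nodes.*

*Proof.* See Appendix B. □

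## IV. Reachability Analysis

We first classify the additive quantities that mergers cannot increase. We then show that these are the only obstructions to reachability.

### A. Lyapunov Functions of RFDGM

Let $A_\Omega=\{(i,w):\nabla D_i(w)\in\Omega\}$. For functions $\psi_i$ and a finitely supported signed measure $\rho$, write $\psi(\rho)=\int\psi_i(w)\,d\rho(i,w)$.

**Lemma 4.** *Suppose Assumptions 1–2 hold. Let $\psi_i:T_i(\Omega)\to\mathbb R$ be arbitrary functions such that $\psi(\operatorname{eq}(\rho))\le\psi(\rho)$ whenever both populations are supported in $A_\Omega$. Then there are $\lambda\ge0$, $c\in\mathbb R^d$, and $b_i\in\mathbb R$ such that*

$$\psi_i(w)=\lambda D_i(w)+\langle c,w\rangle+b_i,\qquad\forall i\in\mathcal V,\ w\in T_i(\Omega). \tag{7}$$

*Proof.* See Appendix C. □

**Theorem 1.** *Suppose Assumptions 1–2 hold. Then every additive Lyapunov function of RFDGM has the form* (7).

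*Proof.* Let $\rho$ have integer masses and total mass at least three. Realize it by a set of nodes in a large network, and use one other node to make the dual variables sum to zero. As shown in Appendix B, RFDGM on a cycle through this set converges to its equalization. Hence $\psi(\operatorname{eq}(\rho))\le\psi(\rho)$. Scaling and continuity extend this to real masses, so Lemma 4 applies. □

### B. Reachable Set: General Convex Objective Functions

The next lemma shows that any disagreement among the messages, however small, can be used to place a positive mass at any atom of $A_\Omega$.

**Lemma 5.** *Suppose Assumptions 1–2 hold, $\mathbf w$ lies over $\Omega$, and its messages are not all equal. For every $a\in A_\Omega$, there are $\omega(a)\in[1,\infty)$ and a population $\tau$ such that $\omega(a)\mu_{\mathbf w}\to\delta_a+\tau$.*

*Proof.* See Appendix D. □

The cost $\omega(a)$ may be very large. However, it serves as the weight in a separation argument, which together with Lemma 4 gives transitions with arbitrarily little waste.

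**Lemma 6.** *Suppose Assumptions 1–2 hold. Let $\mathbf w,\mathbf u$ lie over $\Omega$, with $\sum_iu_i=\sum_iw_i$ and $D(\mathbf u)\le D(\mathbf w)$. Then $\mu_{\mathbf w}\to\mu_{\mathbf u'}$ for points $\mathbf u'$ arbitrarily close to $\mathbf u$.*

*Proof.* See Appendix E. □

We can now answer the question of Section I.

**Theorem 2.** *Suppose Assumptions 1–2 hold, and let $\mathbf w^0,\mathbf u\in S^\perp$ lie over $\Omega$. The following are equivalent:*

*(a) $\mathbf u$ is reachable from $\mathbf w^0$.*

*(b) $D(\mathbf u)\le D(\mathbf w^0)$.*

*(c) For every $\alpha\in(0,\bar c/(4L)]$ and $\epsilon>0$, there are integers $K$ and $b$ with the following property. For every $N$, some sequence of $K$ rings, with unit weights and step-size $\alpha$, gives $\|w_p^K-u_{i(p)}\|\le\epsilon$ for all but at most $b$ nodes.*

*Proof.* Inequality (5) shows that (a) implies (b). Lemmas 6, 2, and 3(b), each with accuracy $\epsilon/3$, show that (b) implies (c). Taking $N\ge b/\epsilon$ in (c) gives (a). □

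**Corollary 1.** *Suppose Assumption 1 holds and $d\ge2$. If every point of $\mathbb R^d$ is coupled, the reachable set equals $\mathcal L(\mathbf w^0)$ for all $\mathbf w^0\in S^\perp$. If $y^\star$ is coupled, the same holds for all $\mathbf w^0\in S^\perp$ sufficiently close to $\mathbf w^\star$.*

*Proof.* For the first claim, take $\Omega=\mathbb R^d$. For the second, irreducibility is a maximal rank condition by Lemma 1, so a ball $\Omega$ around $y^\star$ consists of coupled points. Small sublevel sets lie over this ball by strong convexity. □

In the setting of Corollary 1, the sublevel set is therefore the best bound on the iterates that is valid for all network sizes. This remains true if the network is known to be connected at all times, with degree two and equal weights. A fraction of the nodes can even leave the sublevel set.

**Corollary 2.** *Suppose Assumptions 1–2 hold, $y^\star\in\Omega$, and $\mathbf w^0,\mathbf u\in S^\perp$ lie over $\Omega$. Let $Q\ge1$ be an integer with $D(\mathbf u)-D^\star\le Q(D(\mathbf w^0)-D^\star)$, and let $\epsilon>0$. For $N$ divisible by $Q$, a sequence of rings brings at least $N/Q-O(1)$ copies of each type $i$ within $\epsilon$ of $u_i$.*

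*Proof.* List each type $Q$ times, which does not change the coupled points. Apply Theorem 2 to the start $(\mathbf w^0,\dots,\mathbf w^0)$ and the target $(\mathbf u,\mathbf w^\star,\dots,\mathbf w^\star)$. □

When $\Omega=\mathbb R^d$, an arbitrarily accurate but inexact warm start thus allows a positive fraction of the nodes to be sent arbitrarily far from the dual optimum.

**Remark 1.** *The copies in Theorem 2(c) need not be identical. Suppose each node's message map is changed by at most $\eta$, uniformly in $w$. One step on a ring turns a deviation of at most $e$ per node into one of at most $(1+4\alpha L)e+4\alpha\eta$. The conclusion therefore holds with accuracy $2\epsilon$ for some $\eta>0$ independent of $N$.*

### C. Reachable Set: Quadratic Objective Functions

**Assumption 3.** *Each $f_i$ is a convex quadratic function, and $X_i=\mathbb R^d$.*

Each $T_i$ is now affine, with a constant Jacobian $C_i$. In this case the coupling condition is exact.

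**Theorem 3.** *Suppose Assumptions 1 and 3 hold, $d\ge2$, and $\mathbf w^0\in S^\perp\setminus\{\mathbf w^\star\}$. The reachable set equals $\mathcal L(\mathbf w^0)$ if and only if $C_1,\dots,C_n$ are irreducible.*

*Proof.* See Appendix F. □

Next, let $R(N)$ be the supremum of the primal norm $\|\tilde x_{i(p)}(w_p^k)\|$ over all schedules, times, and nodes of the $N$-fold network.

**Theorem 4.** *Suppose the hypotheses of Theorem 3 hold and $C_1,\dots,C_n$ are irreducible. For every $\eta>0$, there are $c_1,c_2>0$ such that, for all large $N$,*

$$c_1N^{1/2-\eta}\le R(N)\le c_2N^{1/2}.$$

*Proof.* See Appendix G. □

The exponent $1/2$ is attained on every fixed irreducible quadratic problem, however well conditioned. The schedules in this proof use disconnected graphs, so their connectivity parameter $B$ may grow with $N$.

### D. Comparison with Related Settings

Theorem 2 depends on both the dimension and the variation of the network. To see this, let $\bar c\le1$.

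If $d=1$, then $y_p^{k+1}-y_p^k=s(w_p^{k+1}-w_p^k)$ for some $s\in(0,L_{i(p)}]$. By (3), each new message is a convex combination of the old ones. For three identical quadratic types, the point $(2,-1,-1)/\sqrt3$ is therefore unreachable from $(1,0,-1)$, although the two have the same dual value.

Now let Assumption 3 hold, and fix the graph, weights, and step-size. The iteration is linear in the errors $e_p=w_p-w^\star_{i(p)}$. It is self-adjoint, with spectrum in $[0,1]$, for the norm $\|e\|_*^2=\sum_pe_p^TC_{i(p)}^{-1}e_p$. Hence

$$\|e^k-e^0/2\|_*\le\|e^0\|_*/2.$$

A fixed network thus confines the iterates to a ball with half the radius of the sublevel set. On an irreducible problem with $d\ge2$, time-varying rings reach the whole set, including the antipode $2\mathbf w^\star-\mathbf w^0$.

Finally, the proofs use regularization only to make each $D_i$ smooth and strongly convex. They therefore also cover FDGM [2] when all the $f_i$ are smooth, strongly convex, and unconstrained. Our results concern the region that the iterates can visit, and do not assert that the convergence rates in [1]–[3] are tight.

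## V. Verification of the Coupling Condition

Suppose that $x=\tilde x_i(T_i(y))$ is interior to $X_i$ and that $f_i$ is twice continuously differentiable near $x$. By the inverse function theorem, $i\in\mathcal V(y)$ and

$$C_i(y)^{-1}=\big(\nabla^2f_i(x)+\gamma_iI\big)^{-1}+\kappa_iI. \tag{8}$$

*1) An explicit family:* Let three types be unconstrained quadratics with Hessians

$$I,\qquad I+t\operatorname{diag}(1,\dots,d),\qquad I+t\mathbf 1\mathbf 1^T,\qquad t>0.$$

By (8), $C_1$ is a multiple of $I$, $C_2$ is diagonal with distinct entries, and $C_3=aI+b\mathbf 1\mathbf 1^T$ with $b>0$. Suppose every $C_iM$ is symmetric. The three conditions show in turn that $M$ is symmetric, diagonal, and a multiple of $I$. Hence every point is coupled, whatever the remaining objective functions and constraints are. The number $t$ may be arbitrarily small.

*2) Generic curvatures:* By Lemma 1, a triple is irreducible exactly when a linear system for $M$ has rank $d^2-1$. The example above shows that one of the corresponding minors is a nonzero polynomial. Thus almost every triple $(C_1,C_2,C_3)$ is irreducible. By (8), almost every triple of positive definite Hessians yields such a triple.

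*3) Box constraints and $\ell_1$ terms:* Consider the test problem of [1, Sec. VI], in which each node has a quadratic objective, an $\ell_1$ term, and a box. Suppose that, for three types, $\tilde x_i(w_i^\star)$ is interior to its box and has no zero coordinate, and that their matrices (8) are irreducible. Then the local part of Corollary 1 applies. The global part does not. Far out in the positive orthant, every primal iterate is at a vertex and $C_i(y)=I/\kappa_i$.

## VI. Conclusion

For $d\ge2$ and coupled local curvatures, dual feasibility and dual descent completely determine which states RFDGM can approach on networks with many copies of each node, even when every graph is a ring. For unconstrained quadratic problems with a non-optimal start, the coupling condition is necessary, and under it a single iterate can grow as $N^{1/2-o(1)}$.

The argument is nonconstructive and gives no explicit bounds on $K$ or $b$ in Theorem 2. We have not removed the $o(1)$ in the exponent, nor determined the reachable set where coupling fails.

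## Appendix

### A. Proof of Lemma 2

Give each node mass $1/N$, and let $\sigma_N$ be the resulting empirical measure. We follow the mergers one at a time. We maintain that $\sigma_N$ converges weakly to the current population $\sigma$ as $N\to\infty$, with supports in a fixed compact set. This holds initially.

Suppose the next merger acts on $\rho\le\sigma$. Fix disjoint small neighborhoods of the atoms of $\sigma$. From the neighborhood of each atom $a$, select $\lfloor N\rho(a)\rfloor$ nodes, or all its nodes if there are fewer. The empirical measure of the selected nodes converges weakly to $\rho$, and there are at least three of them for large $N$. By the continuity of the solution of (6), equalizing them maintains the property.

After the last merger, equalize all the copies of each type $i$. They receive their common mean, which tends to $u_i$.

### B. Proof of Lemma 3

*(a)* Connect a set of nodes by a cycle, isolate the others, and repeat (2). By dual descent, the iterates are bounded and $\Delta^k\to0$. At every limit point, the nodes of the set have equal messages and their original dual sum. The state therefore converges to the equalization of the set.

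Let $E_1,\dots,E_s$ be the given equalizations, and let $O$ be the open set of acceptable final states. The image of the initial state under $E_1$ belongs to the open set $(E_s\circ\cdots\circ E_2)^{-1}(O)$. Finitely many steps on the first cycle thus enter this set. Repeating the argument for $E_2,\dots,E_s$ proves (a).

*(b)* Call the $n_0=nN_0$ nodes in (a) *base nodes*, and let $m=\lfloor N/N_0\rfloor$. Assign $m$ nodes of the $N$-fold network to each base node of the same type, as its replicas. Fewer than $n_0$ nodes are left over.

At each time, form the following paths. One path goes $m$ times around the current base cycle, using a new replica at each visit. For each isolated base node, another path lists its replicas. Concatenate these paths and the leftover nodes into a ring. The paths have at most $2n_0$ endpoints.

Call a node *good* if it is a replica whose state equals that of its base node. A good node that is not an endpoint and has two good neighbors performs exactly the update of its base node. Hence the number $b_k$ of nodes that are not good satisfies $b_0\le n_0$ and $b_{k+1}\le3b_k+2n_0$. This gives $b_K\le2\cdot3^Kn_0$.

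### C. Proof of Lemma 4

*Step 1: A common gradient.* Taking $\rho=t\delta_{(i,w)}+(1-t)\delta_{(i,w')}$ shows that $\psi_i$ is convex on each ball in the open set $T_i(\Omega)$. It is therefore locally Lipschitz, and its gradient exists almost everywhere and is locally BV.

Fix $y\in\Omega$. Let $w_i$ be close to $T_i(y)$ for each $i$, with $\sum_iw_i=\sum_iT_i(y)$. The hypothesis for $\rho=\mu_{\mathbf w}$ gives

$$\sum_i\psi_i(T_i(y))\le\sum_i\psi_i(w_i).$$

Bi-Lipschitz maps preserve null sets, so for almost every $y$, each $\psi_i$ is differentiable at $T_i(y)$. At such a point, the first-order condition for this constrained minimum shows that

$$v(y):=\nabla\psi_i(T_i(y)) \tag{9}$$

does not depend on $i$. The field $v$ is locally bounded and locally BV on $\Omega$. Write its distributional Jacobian as $M(y)\pi$, where $\pi$ is a nonnegative Radon measure and $M$ is a matrix-valued density.

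*Step 2: Symmetry.* Let $U_i=\{y\in\Omega:i\in\mathcal V(y)\}$, which is open. For every smooth map $\Phi:U_i\to\mathbb R^d$, we have the distributional identity

$$\partial_l(v^T\partial_j\Phi)-\partial_j(v^T\partial_l\Phi)=(\partial_j\Phi)^T\partial_lv-(\partial_l\Phi)^T\partial_jv. \tag{10}$$

Since $v$ is locally bounded and its derivatives are Radon measures, both sides are continuous under local $C^1$ convergence of $\Phi$. By mollification, (10) also holds for $\Phi=T_i$.

The function $\psi_i\circ T_i$ is locally Lipschitz. By (9), its partial derivatives on $U_i$ are $v^T\partial_jT_i$ almost everywhere. The left-hand side of (10) therefore vanishes. The right-hand side equals $([C_iM]_{jl}-[C_iM]_{lj})\pi$. Thus $C_i(y)M(y)$ is symmetric for $\pi$-almost every $y\in U_i$.

*Step 3: Integration.* There are finitely many types, and every point of $\Omega$ is coupled. By Lemma 1, $M(y)$ is a multiple of $I$ for $\pi$-almost every $y\in\Omega$. Hence $\partial_lv_j=0$ for $l\ne j$, and all the $\partial_jv_j$ equal one distribution $\Lambda$.

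Given $l$, choose $j\ne l$, which is possible because $d\ge2$. Then

$$\partial_l\Lambda=\partial_l\partial_jv_j=\partial_j\partial_lv_j=0.$$

As $\Omega$ is connected, $\Lambda$ is a constant $\lambda$, and $v(y)=\lambda y+c$ almost everywhere. By (9), $\nabla\psi_i=\lambda\nabla D_i+c$ almost everywhere on the connected open set $T_i(\Omega)$. This yields (7). Finally, $\lambda\ge0$ because $\psi_i$ is locally convex and $D_i$ is strongly convex.

### D. Proof of Lemma 5

Call an atom $a\in\mathcal V\times\mathbb R^d$ *accessible* if $\omega\mu_{\mathbf w}\to\delta_a+\tau$ for some finite $\omega$ and some population $\tau$. Conservation of mass forces $\omega\ge1$. If $a,a'$ are accessible and $t,t'>0$, then so are the atoms of $\operatorname{eq}(t\delta_a+t'\delta_{a'})$. In particular,

$$W_i=\{w:(i,w)\text{ is accessible}\}$$

is nonempty and convex. Define the closed set $Z_i=\nabla D_i(\overline{W_i})$.

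*Step 1: The types share one set and one tangent cone.* For $z\in Z_i$, $z'\in Z_j$, and $t>0$, let $z_t$ solve

$$T_i(z_t)+tT_j(z_t)=T_i(z)+tT_j(z').$$

By the preceding observation and continuity, $z_t\in Z_i\cap Z_j$. Since $z_t\to z$ as $t\downarrow0$, we get $Z_i\subseteq Z_j$. All the $Z_i$ therefore equal one set $Z$. It contains the messages of $\mathbf w$, so it meets $\Omega$ and has more than one point.

Let $K_i(z)$ be the tangent cone of the convex set $T_i(Z)$ at $T_i(z)$. As $t\downarrow0$,

$$\frac{T_i(z_t)-T_i(z)}t=T_j(z')-T_j(z_t)\longrightarrow T_j(z')-T_j(z).$$

Hence $T_j(Z)-T_j(z)\subseteq K_i(z)$, and so $K_j(z)\subseteq K_i(z)$. All these cones thus equal one convex cone $K(z)$.

*Step 2: A consequence of coupling.* Let $z\in Z\cap\Omega$, and let $W$ be the largest subspace contained in $K(z)$. For $i\in\mathcal V(z)$, the map $T_i$ is a local diffeomorphism, so $C_i(z)^{-1}K(z)$ is the tangent cone of $Z$ at $z$. Therefore $V=C_i(z)^{-1}W$ does not depend on $i\in\mathcal V(z)$. Since $C_i(z)V=W$ for all these $i$, irreducibility gives

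$$W=\{0\}\quad\text{or}\quad W=\mathbb R^d. \tag{11}$$

*Step 3: $Z$ contains $\Omega$.* Suppose not. Since $\Omega$ is connected and meets $Z$, it contains a boundary point of $Z$. The open set $T_1(\Omega)$ then contains a boundary point $w'$ of the closed convex set $T_1(Z)$.

If $T_1(Z)$ has empty interior, choose a point of its relative interior near $w'$. The tangent cone there is a proper nonzero subspace, contrary to (11).

Otherwise, choose an interior point close to $w'$ and a boundary point nearest to it. The latter lies in $T_1(\Omega)$, and an inscribed ball touches the boundary there. Its tangent cone is a half-space, so $\dim W=d-1$. This again contradicts (11).

Thus $T_i(\Omega)\subseteq\operatorname{int}\overline{W_i}\subseteq W_i$, where the last inclusion follows from convexity. Every atom of $A_\Omega$ is accessible.

### E. Proof of Lemma 6

If all the messages of $\mathbf w$ agree, then $\mathbf w$ uniquely minimizes $D$ among the points with the same sum, and $\mathbf u=\mathbf w$. Assume otherwise. Put $\mu=\mu_{\mathbf w}$ and $\nu=\mu_{\mathbf u}$, and take $\omega$ from Lemma 5.

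*Step 1: Separation.* Equip the finitely supported signed measures on $A_\Omega$ with the norm $\|\xi\|_\omega=\sum_a\omega(a)|\xi(a)|$. By Lemma 5, every population $\xi$ on $A_\Omega$ satisfies

$$\|\xi\|_\omega\,\mu\to\xi+\tau\quad\text{for some population }\tau. \tag{12}$$

Let $\mathcal K$ consist of the finite sums of differences $\rho-\operatorname{eq}(\rho)$ in which both terms are supported in $A_\Omega$. It is a convex cone, since $\operatorname{eq}$ is positively homogeneous.

We claim that $\mu-\nu$ lies in the closure of $\mathcal K$. If not, the Hahn–Banach theorem gives a linear functional $\psi$ that is nonnegative on $\mathcal K$ and has $\psi(\mu-\nu)<0$. Its values on unit masses satisfy the hypothesis of Lemma 4. By (7) and the equality of the sums,

$$\psi(\mu-\nu)=\lambda\big(D(\mathbf w)-D(\mathbf u)\big)\ge0,$$

which is a contradiction.

*Step 2: A reusable population.* Fix $\eta\in(0,1)$. By Step 1, we can write

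$$\mu-\nu=\sum_{t=1}^s\big(\rho_t-\operatorname{eq}(\rho_t)\big)+\xi^+-\xi^-,$$

where $\xi^\pm$ are populations on $A_\Omega$ and $\|\xi^-\|_\omega\le\eta$. Put $\rho=\sum_t\rho_t$. Merging each $\rho_t$ gives

$$\mu+\xi^-+\rho\ \to\ \mu+\xi^-+\sum_t\operatorname{eq}(\rho_t)=\nu+\xi^++\rho.$$

Since $\rho$ reappears on the right, it can be used again. For every positive integer $m$,

$$m\mu+m\xi^-+\rho\to m\nu+m\xi^++\rho.$$

Choose $m\ge\|\rho\|_\omega/\eta$. By (12), mergers turn $2m\eta\mu$ into a population that contains $m\xi^-+\rho$. Combining the two transitions and dividing by $m$, we obtain

$$(1+2\eta)\mu\to\nu+\tau \tag{13}$$

for some population $\tau$.

*Step 3: The remainder.* Conservation of mass gives $m_i(\tau)=2\eta$ for each $i$. Dual descent gives

$$\int D_i(w)\,d\tau\le(1+2\eta)D(\mathbf w)-D(\mathbf u).$$

By strong convexity, $\int\|w\|^2d\tau$ is bounded independently of $\eta$. The Cauchy–Schwarz inequality then yields $\int\|w\|\,d\tau=O(\sqrt\eta)$.

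Divide (13) by $1+2\eta$, and merge all the mass of each type. This gives $\mu\to\mu_{\mathbf u'}$ with $\mathbf u'=\mathbf u+O(\sqrt\eta)$.

### F. Proof of Theorem 3

Sufficiency follows from Corollary 1. For necessity, suppose $C_iV=W$ for all $i$, with $V$ proper and nonzero. Let $P$ be the projection from the proof of Lemma 1. The matrix $C_i^{1/2}PC_i^{-1/2}$ is an orthogonal projection, so $PC_i^{-1}$ is symmetric and $0\preceq PC_i^{-1}\preceq C_i^{-1}$. Define

$$E_P(\mathbf w)=\frac12\sum_i(w_i-w_i^\star)^TPC_i^{-1}(w_i-w_i^\star).$$

On $S^\perp$, we have $E_P+E_{I-P}=D-D^\star$. Also $C_iW^\perp=V^\perp$ for all $i$, so the roles of $P$ and $I-P$ can be exchanged. We may therefore assume that $E_P(\mathbf w^0)<D(\mathbf w^0)-D^\star$.

For $t>0$, let

$$\psi_i(w)=\tfrac12(w-w_i^\star)^T(I+tP)C_i^{-1}(w-w_i^\star).$$

This function is nonnegative and $(1+t)L_i$-smooth, with gradient $(I+tP)(\nabla D_i(w)-y^\star)$. By (4), one step changes $\sum_p\psi_{i(p)}(w_p)$ by at most

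$$-\Big(1-t\|P\|-\frac{(1+t)\bar c}2\Big)\Delta^k.$$

This is nonpositive for small $t$, so (5) applies to $\sum_i\psi_i=D-D^\star+tE_P$.

Choose nonzero $e\in W$, and let $\mathbf u=\mathbf w^\star+s(e,-e,0,\dots,0)$, with $s$ such that $D(\mathbf u)=D(\mathbf w^0)$. Then $E_P(\mathbf u)=D(\mathbf u)-D^\star>E_P(\mathbf w^0)$. Hence $\mathbf u\in\mathcal L(\mathbf w^0)$ violates (5) and is not reachable.

### G. Proof of Theorem 4

The dual gap of the $N$-fold network never exceeds $N(D(\mathbf w^0)-D^\star)$. Strong convexity gives $\|w_p^k\|=O(\sqrt N)$. The upper bound follows because $\tilde x_i$ is affine.

For the lower bound, take any $\mathbf w\in\mathbb R^{nd}$, with messages $y_i$. Let $\bar y=(\sum_iC_i)^{-1}\sum_iC_iy_i$ and $\bar w_i=T_i(\bar y)$. Then $\bar{\mathbf w}$ has the same sum as $\mathbf w$, and

$$G(\mathbf w):=D(\mathbf w)-D(\bar{\mathbf w})=\frac12\min_z\sum_i(y_i-z)^TC_i(y_i-z).$$

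Fix an integer $Q\ge3$. We claim that some $N_0$ has the following property. For every $\mathbf w$ with $G(\mathbf w)>0$, equalizations turn $QN_0$ copies of $\mathbf w$ into a state containing $N_0$ copies of a point $\mathbf w'$ with

$$G(\mathbf w')>\tfrac Q2\,G(\mathbf w). \tag{14}$$

First fix $\mathbf w$, and list each type $Q$ times. The points

$$(\mathbf w,\dots,\mathbf w)\quad\text{and}\quad\big(\bar{\mathbf w}+\sqrt Q(\mathbf w-\bar{\mathbf w}),\ \bar{\mathbf w},\dots,\bar{\mathbf w}\big)$$

have the same sum and the same dual value. The first block of the second point has $G$-value $QG(\mathbf w)$. Lemmas 6 and 2 therefore give (14), with an $N_0$ that depends on $\mathbf w$.

The same equalizations work for all nearby $\mathbf w$, because they are continuous and the final ones make the copies identical. Applied in separate blocks, they also work for every multiple of $N_0$. Cover the compact set $\{\mathbf w:G(\mathbf w)=1,\ \bar y=0\}$ by finitely many such neighborhoods, and take a common multiple of their values of $N_0$. Equalizations commute with translating and scaling all the messages, so the claim follows.

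Now let $s=\lfloor\log_Q(N/N_0)\rfloor$. Start from $Q^sN_0$ copies of $\mathbf w^0$, and apply the claim $s$ times, in identical blocks at each stage. We obtain copies of a point $\mathbf w'$ with

$$G(\mathbf w')\ge(Q/2)^sG(\mathbf w^0),$$

where $G(\mathbf w^0)=D(\mathbf w^0)-D^\star>0$. Some message of $\mathbf w'$ thus has norm at least a constant times $N^{(1-\log_Q2)/2}$.

Each primal iterate is an invertible affine function of the node's message. Lemma 3(a) realizes the equalizations by a schedule with arbitrarily small error. Choosing $Q$ with $\log_Q2\le2\eta$ completes the proof.
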